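\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\low}{\operatorname{low}}
\newcommand{\up}{\operatorname{up}}

\begin{document}

\title{A Parameterized Approximation Scheme for\\ All-Pairs Vitality Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The all-pairs vitality maximization problem (VIMAX) asks which $m$ vertices to remove from a network so that as much flow as possible is forced through a key vertex. The methods proposed for it so far are a mixed integer program and heuristics. We give an approximation scheme for all undirected networks with arbitrary capacities. In time $f(m,\eps)$ times a fixed polynomial, a randomized algorithm lists at most $f(m,\eps)$ removal sets. Every set of at most $m$ removals is matched by a listed set, in both vitality and surviving flow, to within $\eps$ times the flow that survives. Hence the share of flow forced through the key vertex can be maximized to within $\eps$, and all but a bounded number of vertices can be ignored. The main tool is a structural theorem: behind a cut, removal sets have boundedly many approximate types, however many edges the cut contains. Under standard assumptions, the error cannot be made relative to the optimal vitality, and the dependence on $m$ cannot be made polynomial.
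\end{abstract}

\section{Introduction}

An attacker who removes vertices from a network may want to redirect its flow rather than stop it. Martonosi \textit{et al.} \cite{Mar} proposed this as a way to expose the hidden leader of a covert organization: once the right members are gone, more communication has to pass through the leader. Paul and Martonosi \cite{PM} developed the idea into the \textit{all-pairs vitality maximization problem (VIMAX)}. The all-pairs vitality of a key vertex $k$ is the amount by which the maximum flows between all other pairs drop, in total, when $k$ is deleted. The task is to make it large by removing at most $m$ other vertices.

Paul and Martonosi showed that a few removals can raise vitality many times over, but that finding them is difficult. The problem is NP-hard, and their integer program did not finish on any test network with 36 or more vertices. Enumeration needs about $n^m$ evaluations on $n$ vertices. They proved that vertices behind a cut vertex can be ignored, and asked for a way to use other small cuts to narrow the search when capacities are general.

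We show that in undirected networks the search can be narrowed to a \textit{shortlist} of removal sets whose length depends only on $m$ and an accuracy $\eps$. The list is found in polynomial time, with an exponent that depends on neither. We assume nothing about degrees, capacities, connectivity or topology. VIMAX is defined in \cite{PM} for directed graphs as well, and we do not treat that case. The undirected case includes the original model of \cite{Mar} and all of the networks tested in \cite{PM}.

There are three obstacles. First, vitality is a difference of maximum flows. A good removal set must destroy the routes around $k$ and spare the routes through $k$, so flow values must be controlled from above and below at once. Second, only the number of removed vertices is small. The cuts that determine vitality may also contain any number of edges of small capacity, so we cannot enumerate the ways in which a solution crosses a cut. Third, the objective involves all pairs of vertices, and their flows may have unrelated magnitudes.

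Section~\ref{sec:lit} reviews related work and Section~\ref{sec:frame} states our results. Section~\ref{sec:struct} develops the structure of removal sets across a cut. Section~\ref{sec:alg} turns it into an algorithm, and Section~\ref{sec:conc} lists open problems. The longer proofs are in the appendices.

\section{Literature review}\label{sec:lit}

We first describe what is known about VIMAX and its relatives, and then the methods on which we draw.

\subsection{Vitality, Interdiction and Diversion}

All-pairs vitality is the flow betweenness of Freeman \textit{et al.} \cite{FBW}, who also normalize it by the total flow. Ausiello \textit{et al.} \cite{AFLR} study how to compute vitality for one pair. Maximizing it by vertex removal has been approached with pruning rules, a genetic algorithm, simulated annealing and integer programming \cite{Mar,PM}. We know of no earlier approximation scheme.

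Network flow interdiction minimizes a single maximum flow \cite{Wood}. It is W[1]-hard in the budget \cite{GS}. Phillips \cite{Phi} gives an approximation scheme for planar graphs. For general graphs, Chuzhoy \textit{et al.} \cite{CMVZ} and Chestnut and Zenklusen \cite{CZ} give ratios that grow with the budget or with $n$; see \cite{DFGS} for recent work. Network diversion \cite{Cur,CWN,BDFS} forces all flow between one pair through a chosen edge, without regard to its volume. Neither problem asks that some flows stay large while others become small.

\subsection{Parameterized Methods for Cuts}

Cuts with a bounded \textit{number} of elements can be handled by treewidth reduction \cite{MOR}, recursive understanding \cite{KT,CCHPP} and flow augmentation \cite{KKPW}. A part of a graph with few boundary vertices can be replaced by a small equivalent one \cite{HKNR,KW}. Theorem~\ref{thm:types} below is an approximate counterpart of this principle, in which only the \textit{capacity} of the boundary is bounded.

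Several of our steps adapt known ideas. The chain of minimum cuts in Section~\ref{ss:chain} follows Marx \textit{et al.} \cite{MOR} and rests on the work of Picard and Queyranne \cite{PQ}. Collecting certificates until every candidate is explained resembles the progressive exploration of Fabia\'nski \textit{et al.} \cite{FPST}. Kleinberg \cite{Kle} and Feige and Mahdian \cite{FM} used VC-dimension to show that a small random sample detects large disconnections caused by few failures; see also \cite{ALLS}. Theorem~\ref{thm:dim} carries this from connectivity to flow values.

\section{Optimization framework}\label{sec:frame}

\subsection{Definitions}

Let $G=(V,E)$ be an undirected graph with $n$ vertices, nonnegative integer capacities $u_e$ and a key vertex $k$. Let $z_{st}(G)$ be the value of a maximum $s$--$t$ flow. As in \cite{PM}, put
\[
Z_k(G)=\sum_{\substack{s,t\in V\setminus\{k\}\\ s\ne t}}z_{st}(G),\qquad \cL_k(G)=Z_k(G)-Z_k(G\setminus k).
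\]
A \textit{removal set} is a set $S\subseteq V\setminus\{k\}$ with $|S|\le m$. Its \textit{surviving flow} is $Z(S)=Z_k(G\setminus S)$ and its \textit{vitality} is $\cL(S)=\cL_k(G\setminus S)$. VIMAX asks for a removal set of maximum vitality. The \textit{share} of $S$ is $\cL(S)/Z(S)\in[0,1]$, taken to be $0$ if $Z(S)=0$. It is the normalized flow betweenness of $k$ after the attack.

We also allow removal costs $w(v)\ge0$, and write $w(S)$ for their sum over $S$. By \textit{FPT time} we mean a computable function of the stated parameters times a fixed polynomial in the input size.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
There are a computable function $f$ and a randomized algorithm with the following property. Given $G,k,w,m$ and $\eps\in(0,1)$, the algorithm runs in FPT time in $(m,\eps)$ and lists at most $f(m,\eps)$ removal sets. With probability at least $0.99$, for every removal set $S$ the list contains a set $S'$ with $w(S')\le w(S)$ and
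\[
|\cL(S')-\cL(S)|\le\eps Z(S),\qquad |Z(S')-Z(S)|\le \eps Z(S).
\]
\end{theorem}

The error is measured against the flow left after the attack, which can be far smaller than the flow in $G$.

\begin{corollary}\label{cor:main}
Each of the following can be found in randomized FPT time in $(m,\eps)$, with or without an additional budget on $w$:
\begin{enumerate}
\item[(a)] a removal set $S'$ with $\cL(S')\ge \cL(S)-\eps Z(S)$ for every feasible $S$;
\item[(b)] a removal set whose share is within $\eps$ of the maximum;
\item[(c)] a removal set whose surviving flow is within a factor $1+\eps$ of the minimum.
\end{enumerate}
If some optimal solution of VIMAX has share at least $\alpha>0$, then a $(1-\eps)$-approximate solution can be found in randomized FPT time in $(m,\eps,\alpha)$.
\end{corollary}
\begin{proof}
Evaluate each listed set and return the best feasible one. Use accuracy $\eps$ for (a) and (c), accuracy $\eps/2$ for (b), and accuracy $\eps\alpha$ for the last claim.
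\end{proof}

Both the additive error and the parameter $m$ are needed.

\begin{theorem}\label{thm:hard}
On undirected graphs:
\begin{enumerate}
\item[(a)] For every fixed $c>0$, approximating VIMAX within a factor $n^{1-c}$ is W[1]-hard in $m$.
\item[(b)] When $m$ is unrestricted, meeting the guarantee of Corollary~\ref{cor:main}(a) with $\eps=1/4$ is NP-hard, even with unit capacities.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\subsection{Probes}

Our recursion creates flow problems with many sources and sinks, so we set up notation for them. Let $H$ be an undirected capacitated graph with vertex set $V$. From now on, removing a vertex deletes its edges and leaves it isolated. This does not affect $Z$ or $\cL$. A \textit{labeling} is a vector $x\in\{0,1\}^V$. For $b\in\mathbb{R}^V$ define
\[
\varphi_H(b,S)=\min_{x\in\{0,1\}^V}\Bigl(\sum_{ij\in E(H\setminus S)}u_{ij}|x_i-x_j|+\ip{b}{x}\Bigr).
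\]
Regard $v$ as a source with supply $-b_v$ if $b_v<0$, and as a sink with capacity $b_v$ if $b_v>0$. By the max-flow min-cut theorem, $\varphi_H(b,S)$ is the maximum flow in $H\setminus S$ minus the total supply. The definition gives
\begin{equation}\label{eq:basic}
-\|b\|_1\le\varphi_H(b,S)\le\varphi_H(b,\emptyset)\le0,\qquad |\varphi_H(b,S)-\varphi_H(b',S)|\le\|b-b'\|_1 .
\end{equation}
In particular, an optimal labeling cuts edges of total capacity at most $\|b\|_1$. Inequalities between vectors, and the notation $|b|$, are coordinatewise. For a vector $\mu$ we write $\mu(X)=\sum_{v\in X}\mu_v$.

A \textit{probe} $p$ on $H$ consists of a vector $b$, a positive \textit{scale} $\sigma_p\ge\|b\|_1$, and a graph $H_p\in\{H,H\setminus k\}$. Its value on $S$ is $p(S)=\varphi_{H_p}(b,S)$. When working with probes, we draw removal sets from a set $U\subseteq V\setminus\{k\}$ of \textit{candidates} that is independent in $H$. Subdividing every edge of $G$ will make this so.

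\section{Structural Properties of Removal Sets}\label{sec:struct}

\subsection{Removal Sets Have Few Types}

Think of $H$ as the part of a network behind a cut, and of $\mu_v$ as the capacity of the cut edges at $v$. The rest of the network can impose any supplies and demands $b$ with $|b|\le\mu$. The dimension of this set of vectors is unbounded. Even so, it distinguishes only boundedly many removal sets.

\begin{theorem}\label{thm:types}
There is a computable function $N(m,\delta)$ with the following property. For every $\delta>0$, every undirected capacitated graph $H$ and every $\mu\in\mathbb{R}_{\ge0}^V$, the sets of at most $m$ vertices can be split into at most $N(m,\delta)$ classes so that
\[
|\varphi_H(b,S)-\varphi_H(b,S')|\le\delta\,\mu(V)
\]
whenever $S$ and $S'$ are in the same class and $|b|\le\mu$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:types}.
\end{proof}

The proof does not tell us how to find the classes. The algorithm uses only the bound on their number.

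\subsection{Certificates Across a Cut}

A \textit{separation} is a partition $(A,Q,B)$ of $V$ with $k\in Q$. Edges between $A$ and $B$ are allowed, and $u(A,B)$ denotes their total capacity. The separation is \textit{$(K,\sigma)$-thin} if $|Q|\le K$ and $u(A,B)\le2\sigma$. Let $\nu_v$ be the capacity of the $A$--$B$ edges at $v$.

Let $H^1$ consist of the edges with an end in $A$ and no end in $U\cap B$, and let $H^2$ consist of all other edges. Both graphs have vertex set $V$. For $S\subseteq U\setminus Q$ put $S^1=S\cap A$ and $S^2=S\cap B$. Since $U$ is independent, $H\setminus S$ is the edge-disjoint union of $H^1\setminus S^1$ and $H^2\setminus S^2$.

In this subsection we fix a probe $p$ with vector $b$ and scale $\sigma$. We write $\varphi^a$ for $\varphi$ in $H^a$, or in $H^a\setminus k$ if $H_p=H\setminus k$.

\begin{lemma}\label{lem:split}
For every $S\subseteq U\setminus Q$ and every $h\in\mathbb{R}^V$,
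\[
p(S)\ge\varphi^1(h,S^1)+\varphi^2(b-h,S^2).
\]
Equality holds for some $h$ with $|h|\le|b|\one_A+\nu+\sigma\one_Q$, which can be read off a maximum flow.
\end{lemma}
\begin{proof}
For the inequality, use an optimal labeling for $p(S)$ in both terms. For equality, take a maximum flow $g$ in $H_p\setminus S$ that is a sum of simple paths. Let $g^a$ be its restriction to $H^a$, and let $\partial$ denote net outflow. Every labeling $x$ cuts capacity at least $\ip{\partial g^a}{x}$ in part $a$. Put $h=-\partial g^1$. Then $\varphi^1(h,S^1)\ge0$ and
\[
\varphi^2(b-h,S^2)\ge\min_x\ip{b+\partial g}{x}=\sum_{v:\,b_v<0}(b_v+\partial g_v)=p(S).
\]
At $v\in A$, every edge of $H^2$ is an $A$--$B$ edge, so $|h_v|\le|\partial g_v|+|\partial g^2_v|\le|b_v|+\nu_v$. At $v\in B$, every edge of $H^1$ is an $A$--$B$ edge, so $|h_v|\le\nu_v$. At $v\in Q$, $|h_v|$ is at most the value of $g$, which is at most $\sigma$.
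\end{proof}

Now assume the separation is $(K,\sigma)$-thin. Put $\mu=2|b|+\nu+\sigma\one_Q$, so that $\mu(V)\le(K+6)\sigma$. The \textit{certificate} of a set $S_0\subseteq U\setminus Q$ is a pair $(h,x)$, where $h$ is the vector given by Lemma~\ref{lem:split} for $S_0$ and $x$ is an optimal labeling for $p(S_0)$. With $d_v=\mu_v(1-2x_v)$, define for every $S\subseteq U\setminus Q$
\begin{align*}
\low(S)&=\varphi^1(h,S^1)+\varphi^2(b-h,S^2),\\
\up(S)&=\varphi^1(d,S^1)+\varphi^2(d,S^2)+\ip{2\mu+b}{x}.
\end{align*}
The vectors $h$, $b-h$ and $d$ are bounded by $\mu$ in absolute value. We regard the four $\varphi$-terms as probes of scale $(K+6)\sigma$, two on $H^1$ and two on $H^2$, and call them the \textit{tests} of the certificate. Each test depends on one side of $S$ only. The certificate \textit{$\gamma$-settles} $S$ if $\up(S)-\low(S)\le\gamma\sigma$.

\begin{lemma}\label{lem:cert}
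Consider subsets of $U\setminus Q$ of size at most $m$, and let $\gamma>0$.
\begin{enumerate}
\item[(a)] If a certificate $\gamma$-settles $S'$, and each of its tests differs by at most $\gamma\sigma/4$ between $S$ and $S'$, then $|p(S)-p(S')|\le2\gamma\sigma$.
\item[(b)] A sequence in which no set is $\gamma$-settled by the certificate of an earlier set has length at most $N\bigl(m,\gamma/(4K+24)\bigr)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that $\low(S)\le p(S)\le\up(S)$, with equality throughout for $S=S_0$. For $\low$ this is Lemma~\ref{lem:split}. If $|h'|\le\mu$ and $y$ is a labeling, then
\[
\ip{h'}{y-x}\le\sum_v\mu_v|y_v-x_v|=\ip{d}{y}+\ip{\mu}{x}.
\]
Hence $\varphi^a(h',S^a)\le\varphi^a(d,S^a)+\ip{\mu+h'}{x}$. Applying this to the two vectors that give equality for $S$ in Lemma~\ref{lem:split}, and adding, gives $p(S)\le\up(S)$. Since $\ip{d}{x}=-\ip{\mu}{x}$, using the labeling $x$ in both terms of $\up$ gives $\up(S_0)\le p(S_0)$.

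In (a), each of $\low$ and $\up$ changes by at most $\gamma\sigma/2$ between $S'$ and $S$. So $p(S)$ and $p(S')$ lie in one interval of length at most $2\gamma\sigma$.

For (b), apply Theorem~\ref{thm:types} to $\varphi^1$ and to $\varphi^2$ with $\mu$ and $\delta=\gamma/(4K+24)$. A longer sequence has two sets whose parts lie in the same class on both sides. Every test differs by at most $\gamma\sigma/4$ between them. The certificate of the earlier set has $\up=\low$ on that set, so it $\gamma$-settles the later one.
\end{proof}

\subsection{Finding the Cuts}\label{ss:chain}

\begin{lemma}\label{lem:chain}
Given a probe $p$ of scale $\sigma$ and a number $\tau>0$, we can find in polynomial time separations $(A_i,Q_i,B_i)$, $0\le i\le q$, such that:
\begin{enumerate}
\item[(a)] the sets $A_i$ increase from $\emptyset$ to $V\setminus\{k\}$, and the sets $B_i$ decrease from $V\setminus\{k\}$ to $\emptyset$;
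\item[(b)] $|Q_i|\le\sigma/\tau+1$ and $u(A_i,B_i)\le\sigma$;
\item[(c)] $p(S)\ge p(\emptyset)-\tau|S|$ for every $i<q$ and every $S\subseteq U\cap B_i\cap A_{i+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split each vertex $v$ into $v^-$ and $v^+$. Join them by an arc $v^-v^+$ of capacity $\kappa_v$, initially infinite, and by a reverse arc of infinite capacity. Replace each edge $ij$ of $H_p$ by arcs $i^+j^-$ and $j^+i^-$ of capacity $u_{ij}$. Supplies enter at $v^-$ from a single source, and sink arcs leave $v^+$ for a single sink. Let $F\le\sigma$ be the maximum flow value.

For each $v\in U$ in turn, lower $\kappa_v$ to $\max(\tau,F-F_v)$, where $F_v$ is the current maximum flow with $\kappa_v$ set to zero. The maximum flow stays equal to $F$. Call $v$ \textit{heavy} if its new capacity exceeds $\tau$. The arc of a heavy vertex lies in a minimum cut when it is processed. That cut stays minimum, because later steps only lower capacities.

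The source sides of the final minimum cuts are the closed sets of a residual graph that contain the source and omit the sink \cite{PQ}. Form a chain from the smallest to the largest by adding one strong component at a time.

Every arc $aa'$ of positive capacity that leaves some minimum cut $X$ also leaves a member of this chain. To see this, take the first member containing $a$. If it is the smallest member, it lies in $X$ and so omits $a'$. Otherwise, the residual arc $a'a$ shows that no earlier member contains $a'$. Moreover $a'$ is not in the strong component of $a$, since $X$ is closed. So this member omits $a'$ as well.

For each member $X$ of the chain let $A=\{v\ne k:v^+\in X\}$ and $B=\{v\ne k:v^-\notin X\}$, and let $Q$ be the rest. The reverse arcs make $A$ and $B$ disjoint. Add the two trivial separations at the ends. Then (a) holds, and (b) holds because each cut has capacity $F$ and every $\kappa_v\ge\tau$. Every heavy vertex lies in some $Q_j$, so by (a) it lies in no set $B_i\cap A_{i+1}$. Thus each vertex of a set $S$ as in (c) carries at most $\tau$ units of a flow of value $F$. Discarding the paths through $S$ proves (c).
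\end{proof}

\section{The Approximation Scheme}\label{sec:alg}

We first handle a bounded number of probes. We then pass to all pairs by sampling, and finally make the error relative to the surviving flow.

\subsection{A Bounded Number of Probes}

Let $P$ be a set of probes. A \textit{$\delta$-cover} is a family of subsets of $U$, each of size at most $m$, with the following property. For every $S\subseteq U$ with $|S|\le m$, some member $S'$ has $w(S')\le w(S)$ and $|p(S)-p(S')|\le\delta\sigma_p$ for all $p\in P$.

\begin{theorem}\label{thm:cover}
For $r$ probes with arbitrary scales, a $\delta$-cover of size at most $(2/\delta+1)^r$ can be computed deterministically in FPT time in $(m,r,\delta)$.
\end{theorem}
\begin{proof}
We use induction on $m$, returning $\{\emptyset\}$ when $m=0$. It suffices to compute a $(\delta/2)$-cover of any size. We can then round each vector $(p(S')/\sigma_p)_{p\in P}\in[-1,0]^r$ up to multiples of $\delta/2$, and keep one cheapest set for each rounded vector.

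The following procedure $\mathrm{List}(U,P)$ computes a $(\delta/2)$-cover. If $U$ or $P$ is empty, it returns $\{\emptyset\}$. Otherwise let $p_0\in P$ have the smallest scale $\sigma$. Apply Lemma~\ref{lem:chain} to $p_0$ with $\tau=\delta\sigma/(2m)$, and put $K=2m/\delta+1$. By the choice of $p_0$, the separations are $(K,\sigma_p)$-thin for every $p\in P$.

Let $i$ be the last index with $|U\cap A_i|\le|U|/2$. Then $i<q$ and $|U\cap B_{i+1}|<|U|/2$. Put $M=B_i\cap A_{i+1}$. Every $S$ falls under one of the next three cases, and the procedure returns the union of the families computed for them.

\medskip\noindent\textit{Case 1: $S$ lies in $A_i$, in $B_{i+1}$, or in $M$.} Compute
\[
\mathrm{List}(U\cap A_i,P),\qquad \mathrm{List}(U\cap B_{i+1},P),\qquad \mathrm{List}(U\cap M,P\setminus\{p_0\}).
\]
We may drop $p_0$ in the third call. Indeed, by Lemma~\ref{lem:chain}(c) and \eqref{eq:basic}, it varies by at most $\delta\sigma/2$ over the sets in question.

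\medskip\noindent\textit{Case 2: $S$ meets $Q_i\cup Q_{i+1}$.} For each candidate $v$ in this set, compute a $(\delta/2)$-cover in $H\setminus v$ with candidates $U\setminus\{v\}$ and budget $m-1$. Add $v$ to its members.

\medskip\noindent\textit{Case 3: for one of the two separations, say $(A,Q,B)$, the set $S$ avoids $Q$ and meets both $A$ and $B$.} Then $|S^1|\le m_1$ and $|S^2|\le m_2$ for some positive integers with $m_1+m_2=m$. Put $\gamma=\delta/4$. For each of the two separations and each such $(m_1,m_2)$, start with no certificates and repeat these steps.
\begin{enumerate}
\item For $a=1,2$, compute a $\gamma/(4K+24)$-cover $\mathcal{C}_a$ for the tests on $H^a$ of all stored certificates. Use budget $m_a$, and candidates $U\cap A$ or $U\cap B$ respectively.
\item Let $\mathcal{C}$ consist of all unions of a member of $\mathcal{C}_1$ and a member of $\mathcal{C}_2$.
\item If there are $p\in P$ and $S'\in\mathcal{C}$ such that no stored certificate for $p$ $\gamma$-settles $S'$, store the certificate of $S'$ for $p$. Otherwise stop and output $\mathcal{C}$.
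\end{enumerate}
By Lemma~\ref{lem:cert}(b), the number of rounds is bounded in terms of $m,r,\delta$. When the loop stops, let $S'\in\mathcal{C}$ be the union of the representatives of $S^1$ and $S^2$. Then $|S'|\le m$ and $w(S')\le w(S)$. For each $p$, some stored certificate $\gamma$-settles $S'$, and its tests differ by at most $\gamma\sigma_p/4$ between $S$ and $S'$. Lemma~\ref{lem:cert}(a) gives $|p(S)-p(S')|\le\delta\sigma_p/2$.

\medskip
It remains to bound the time. Let $F$ stand for computable functions of $m,r,\delta$. Each call in Case~1 halves $U$ or drops a probe, and the candidate sets at a given depth are disjoint. Their sizes therefore sum to at most $|U|(r+2+\log_2|U|)$ over this recursion. In Cases~2 and~3, each call solves at most $F$ instances of smaller budget on subsets of its own candidates. These have at most $F$ probes and accuracy at least $1/F$.

By induction on $m$, the total number of calls is at most $F|U|(2+\log_2|U|)^m$, which is at most $F|U|^2$ after enlarging $F$. Each call does FPT work of its own. We may take $1/\delta$ to be an integer, and use flows that are integral after clearing denominators. Magnitudes and denominators then grow by a factor of at most $F$ overall.
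\end{proof}

\subsection{From a Sample to All Pairs}

We must show that a removal set cannot be tailored to a small sample of pairs. A class of real functions \textit{$\gamma$-shatters} points $p_1,\dots,p_r$ if there are thresholds $\theta_1,\dots,\theta_r$ with the following property. For every $J\subseteq\{1,\dots,r\}$, some function in the class is at most $\theta_j-\gamma$ at $p_j$ for $j\in J$, and at least $\theta_j+\gamma$ at $p_j$ for $j\notin J$. We use a known result.

\begin{theorem}[Alon, Ben-David, Cesa-Bianchi and Haussler {\cite[Section 3]{ABCH}}]\label{thm:abch}
Suppose that, for every $\gamma>0$, a finite class of $[-1,0]$-valued functions $\gamma$-shatters at most $D(\gamma)$ points. For all $\delta,\rho>0$ there are $c$ and $r_0$, computable from $\delta,\rho$ and $D$, such that:
\begin{enumerate}
\item[(a)] for any $r\ge2$ points, the class can be split into at most $2^{c\log^2r}$ parts, within each of which the functions differ by at most $\delta$ at each of these points;
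\item[(b)] for any distribution, with probability at least $1-\rho$, the mean of every function over $r_0$ independent samples is within $\delta$ of its expectation.
\end{enumerate}
\end{theorem}

In our setting the points are the probes on $H$. Each $S\subseteq U$ with $|S|\le m$ gives the function $p\mapsto p(S)/\sigma_p$.

\begin{theorem}\label{thm:dim}
These functions $\gamma$-shatter at most $D(m,\gamma)$ probes, where $D$ is computable and does not depend on $H$ or $U$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:dim}.
\end{proof}

We now return to the input graph $G$, and write $Z_0=Z(\emptyset)$.

\begin{lemma}\label{lem:additive}
Let $Z_0>0$, let $U$ be any set of vertices of $G$ other than $k$, and let $\xi,\rho>0$. In FPT time in $(m,\xi,\rho)$ we can list removal sets inside $U$, whose number is bounded in terms of $m,\xi,\rho$, so that the following holds with probability at least $1-\rho$. For every removal set $S\subseteq U$, some listed $S'$ has $w(S')\le w(S)$ and
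\[
|Z(S)-Z(S')|\le\xi Z_0,\qquad|\cL(S)-\cL(S')|\le2\xi Z_0 .
\]
\end{lemma}
\begin{proof}
Obtain $H$ by subdividing each edge of $G$, giving both halves its capacity. Draw a pair $(s,t)$ of distinct vertices of $G$, both different from $k$, with probability $z_{st}(G)/Z_0$. Put $\theta=z_{st}(G)$. Form two probes with vector $\theta(\one_t-\one_s)$ and scale $2\theta$, one with graph $H$ and one with graph $H\setminus k$.

For the first probe, $1+2p(S)/\sigma_p=z_{st}(G\setminus S)/\theta$, which has expectation $Z(S)/Z_0$. For the second, the same quantity has expectation $(Z(S)-\cL(S))/Z_0$. By Theorems~\ref{thm:abch}(b) and~\ref{thm:dim}, a bounded number of pairs estimates both expectations within $\xi/3$ for all $S$ at once, with probability at least $1-\rho$.

Compute a $(\xi/6)$-cover for the sampled probes by Theorem~\ref{thm:cover}. The sample means of $S$ and its representative differ by at most $\xi/3$. Hence both expectations differ by at most $\xi$.
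\end{proof}

\subsection{Error Relative to the Surviving Flow}

Lemma~\ref{lem:additive} is too weak for sets that destroy almost all flow. We show that all such sets meet a small set of vertices that we can find. Let $m\ge1$ and $Z_0>0$. Call $v\ne k$ \textit{central} if $\sum_{t\ne v,k}z_{vt}(G)>Z_0/(16m)$. There are fewer than $16m$ central vertices.

\begin{lemma}\label{lem:overlap}
If $S$ and $S'$ are disjoint removal sets with no central vertex, then
\[
Z(S)+Z(S')>Z_0/(8m^2).
\]
\end{lemma}
\begin{proof}
Put $Y=Z(S)+Z(S')$, $T=S\cup S'$ and $X=V\setminus(T\cup\{k\})$. We may assume $T\ne\emptyset$. Pairs with an end in $T$ contribute at most $Z_0/4$ to $Z_0$.

For $s\in X$, let $\lambda_s$ be the maximum flow from $s$ to the set $T$. Splitting a maximum $s$--$t$ flow into the paths that avoid $T$ and those that meet it gives
\begin{equation}\label{eq:overlap}
z_{st}(G)\le z_{st}(G\setminus S)+\min(\lambda_s,\lambda_t)\qquad(s,t\in X,\ s\ne t).
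\end{equation}
Stop each path of a maximum flow from $s$ to $T$ at its first vertex in $T$. Some vertex $a(s)\in T$ receives at least $\lambda_s/(2m)$. The paths ending there survive in $G\setminus S'$ if $a(s)\in S$, and in $G\setminus S$ if $a(s)\in S'$. In that graph $z_{s,a(s)}\ge\lambda_s/(2m)$, and hence $z_{st}\ge\min(\lambda_s,\lambda_t)/(2m)$ for every $t\ne s$ with $a(t)=a(s)$. Charging each term with $s=t$ to the pair $(s,a(s))$, we obtain
\[
\sum_{s,t\in X:\ a(s)=a(t)}\min(\lambda_s,\lambda_t)\le2mY .
\]
Let $n_a(\theta)$ count the $s\in X$ with $a(s)=a$ and $\lambda_s>\theta$. By the Cauchy--Schwarz inequality,
\[
\sum_{s,t\in X}\min(\lambda_s,\lambda_t)=\int_0^\infty\Bigl(\sum_{a\in T}n_a(\theta)\Bigr)^2d\theta\le2m\int_0^\infty\sum_{a\in T}n_a(\theta)^2\,d\theta\le4m^2Y .
\]
Summing \eqref{eq:overlap} now gives $\frac34Z_0\le(1+4m^2)Y\le5m^2Y$, which implies the claim.
\end{proof}

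\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m=0$ or $Z_0=0$, return $\{\emptyset\}$. Otherwise put $\eta=1/(16m^2)$ and $\xi=\eps\eta/4$. Apply Lemma~\ref{lem:additive} with the non-central vertices as candidates, obtaining a list $\mathcal{C}$. Let $R$ be the set of central vertices. If some member of $\mathcal{C}$ has surviving flow at most $\eta Z_0$, choose one such member $S_0$ and add its vertices to $R$. For each $v\in R$, run the algorithm on $G\setminus v$ with budget $m-1$, and add $v$ to the sets it returns. Output these sets together with $\mathcal{C}$.

Since $|R|\le17m$, there are at most $(17m+1)^m$ calls. This bounds the running time and the length of the list. With $\rho=0.01(17m+1)^{-m}$ in all calls, they all succeed with probability at least $0.99$. Assume that they do.

If $S$ meets $R$, a suitable $S'$ is listed by induction. Otherwise $S$ has no central vertex, so it has a representative $S'\in\mathcal{C}$. Suppose $Z(S)\le\eta Z_0/2$. Then $Z(S')\le\eta Z_0$, so $S_0$ was chosen. It is disjoint from $S$, and $Z(S)+Z(S_0)\le2\eta Z_0$, contradicting Lemma~\ref{lem:overlap}. Therefore $Z(S)>\eta Z_0/2$, and both errors for $S'$ are at most $2\xi Z_0\le\eps Z(S)$.
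\end{proof}

\section{Future Work and Conclusions}\label{sec:conc}

In every undirected network, a list of bounded length approximates all attacks on at most $m$ vertices, and the list can be found in FPT time. Several questions remain.

\begin{itemize}
\item \textit{Running time.} Our function $f$ comes from repeated use of Ramsey's theorem and is far too large for computation. The algorithm of Theorem~\ref{thm:cover} stops as soon as its certificates suffice, so any better bound in Theorem~\ref{thm:types} improves its analysis directly.
\item \textit{Directed networks.} The proof of Theorem~\ref{thm:types} needs every edge whose ends have different labels to count toward the cut. This fails for arcs that cross backwards. We do not know whether Theorem~\ref{thm:main} holds for directed graphs.
\item \textit{Small shares.} Corollary~\ref{cor:main}(a) says nothing when every attack leaves $k$ with a share below $\eps$. By Theorem~\ref{thm:hard}(a), a constant-factor guarantee in this regime would need a restriction on the network.
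\end{itemize}

\appendix

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\textit{(a)} We reduce from Clique, using an incidence gadget like those in \cite{Wood,CZ}. Let $m\ge4$, and let $\Gamma$ be a graph with $e\ge\binom m2$ edges. Put $\beta=e-\binom m2+1$.

The \textit{core} of $G$ consists of vertices $s,s',t,k$, the vertices of $\Gamma$, and one vertex for each edge of $\Gamma$. Let $n_0$ be its size. Join $s$ to $s'$ with capacity $\beta$. Add unit edges $s'k$ and $kt$, and a unit edge from $s'$ to each edge vertex. With capacity $e+1$, join each edge vertex to its two endpoints, join each vertex of $\Gamma$ to $t$, and attach $M\ge n_0$ leaves to each of $s$ and $t$.

Every pair contributes at most $1$ to the vitality, and two leaves on the same side contribute $0$. A pair of opposite leaves contributes only if both leaves and $s,s',t$ survive. In that case let $g$ count the surviving edge vertices that have a surviving endpoint. The pair contributes $\min(\beta,g+1)-\min(\beta,g)$, which is positive exactly when $e-g\ge\binom m2$.

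If $S$ contains $a$ vertices of $\Gamma$, then $e-g\le\binom a2+m-a$. This is less than $\binom m2$ when $a<m$. So the contribution is positive exactly when $S$ is an $m$-clique of $\Gamma$. The optimum is therefore at least $2M^2$ if $\Gamma$ has an $m$-clique, and at most $2n_0n$ otherwise. Since $n\le3M$, the ratio is at least $n/(9n_0)$. This exceeds $n^{1-c}$ once $M>(9n_0)^{1/c}$.

\medskip\noindent\textit{(b)} It is NP-hard to decide whether a graph $\Gamma$ has an induced $s$--$t$ path through a third vertex $k$ \cite{Bie,HH}. Let $\Gamma$ have $n_0$ vertices. Attach $M=100n_0^2$ leaves to each of $s$ and $t$, use unit capacities, and put $m=n_0$.

If the path exists, remove the other vertices of $\Gamma$. A tree remains, with $\cL\ge2M^2$ and $Z\le5M^2$. The guarantee then yields vitality at least $3M^2/4$.

Conversely, a pair of leaves contributes only if $s$ and $t$ are connected in $G\setminus S$ and $k$ separates them. A shortest $s$--$t$ path in $G\setminus S$ is then an induced path of $\Gamma$ through $k$. If there is no such path, only pairs with an end in $\Gamma$ contribute, each at most $n_0$. Every vitality is then at most $2n_0^2n<M^2/10$. \qed

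\section{Proof of Theorem \ref{thm:types}}\label{app:types}

The idea is to use Ramsey's theorem to arrange many distinct removal sets, with their optimal cuts, in a homogeneous sequence. We then splice two of these cuts into one that is too cheap to exist.

The case $\mu=0$ is trivial. Otherwise scale $\mu$ and the capacities so that $\mu(V)=1$, and put $\alpha=\delta/2$. Consider the pseudometric
\[
\sup_{|b|\le\mu}|\varphi_H(b,S)-\varphi_H(b,S')|.
\]
It suffices to bound the size of a family with all distances greater than $\alpha$, since the balls of radius $\alpha$ around a maximal such family give the classes.

Suppose we have a very large such family. Order it, choose a witness $b$ for each pair, and color the pair by which set has the larger value. By Ramsey's theorem, and reversing the order if necessary, we obtain a long sequence $S_1,S_2,\dots$ and vectors $|b_{ij}|\le\mu$ with
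\begin{equation}\label{eq:gap}
\varphi_H(b_{ij},S_j)>\varphi_H(b_{ij},S_i)+\alpha\qquad\text{for all }i<j.
\end{equation}

\paragraph{Step 1: a homogeneous subsequence.}
Number the vertices of each $S_i$ by $1,\dots,|S_i|$. A \textit{block} is a pair $a=(i,j)$ with $i<j$. For such a block:
\begin{itemize}
\item $S_a=S_i$, and $x^a$ is an optimal labeling for $\varphi_H(b_{ij},S_i)$;
\item $C_a$ is the set of edges of $H\setminus S_a$ cut by $x^a$, so $u(C_a)\le1$;
\item $\nu_a(v)$ is the capacity of the edges of $C_a$ at $v$, so $\nu_a(V)\le2$;
\item the \textit{symbol} $\chi_a(v)$ is the pair $(x^a_v,e)$, where $e$ is the number of $v$ in $S_a$, or $0$ if $v\notin S_a$.
\end{itemize}
Write $(i,j)<(i',j')$ if $j<i'$. A \textit{string} is a sequence of blocks $a_1<\dots<a_q$. It gives each vertex $v$ the \textit{word} $(\chi_{a_1}(v),\dots,\chi_{a_q}(v))$.

Choose $T$ with $\sum_{\ell=1}^T1/\ell\ge20/\alpha$, and put $\eta=\alpha/(14T)$. Color each string of length $q\le2T+1$ by the following data, with all masses and capacities rounded down to multiples of $\eta$:
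\begin{enumerate}
\item[(i)] the set of words that occur;
\item[(ii)] for each set $\Omega$ of words, the masses under $\mu,\nu_{a_1},\dots,\nu_{a_q}$ of the vertices with word in $\Omega$;
\item[(iii)] for each $\Omega$ and each $l\le q$, the capacity of the edges of $C_{a_l}$ whose two ends have words in $\Omega$.
\end{enumerate}
The number of colors is bounded in terms of $m$ and $\alpha$, and strings of length $q$ correspond to sets of $2q$ indices. Suppose the original family exceeds a suitable computable bound. Then Ramsey's theorem for hypergraphs gives $4T+4$ indices on which any two strings of the same length $q\le2T+1$ have the same color. We use only these indices from now on.

\paragraph{Step 2: a run length at which breaks are rare.}
For $1\le\ell\le T$ define three rounded masses. By homogeneity they do not depend on the string used.
\begin{itemize}
\item For $a<c<r_1<\dots<r_\ell$, let $\beta_1(\ell)$ be the rounded $\nu_a$-mass of $\{\chi_c\ne\chi_{r_1}=\dots=\chi_{r_\ell}\}$.
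\item For $l_1<\dots<l_\ell<c<a$, let $\beta_2(\ell)$ be the rounded $\nu_a$-mass of $\{\chi_{l_1}=\dots=\chi_{l_\ell}\ne\chi_c\}$.
\item For $c<r_1<\dots<r_\ell$, let $\beta_3(\ell)$ be the rounded $\mu$-mass of $\{\chi_c\ne\chi_{r_1}=\dots=\chi_{r_\ell}\}$.
\end{itemize}
Fix a string $a<c_T<\dots<c_0$. The vertex sets $\{\chi_{c_\ell}\ne\chi_{c_{\ell-1}}=\dots=\chi_{c_0}\}$, for $1\le\ell\le T$, are disjoint. Hence $\sum_\ell\beta_1(\ell)\le2$ and $\sum_\ell\beta_3(\ell)\le1$. The mirror image of this argument gives $\sum_\ell\beta_2(\ell)\le2$. By the choice of $T$, some $\ell\le T$ satisfies
\begin{equation}\label{eq:rare}
\ell\,\bigl(\beta_1(\ell)+\beta_2(\ell)+\beta_3(\ell)\bigr)\le\alpha/4 .
\end{equation}
Fix this $\ell$, and write $\beta_1,\beta_2,\beta_3$ for the three values.

\paragraph{Step 3: the region to be spliced.}
Choose indices $i<j<j'$ with \textit{left} blocks $l_1<\dots<l_\ell$ before $i$ and \textit{right} blocks $r_1<\dots<r_\ell$ after $j'$. Call these $2\ell$ blocks the \textit{context}. Put $c=(i,j)$ and $c'=(j,j')$, so that $S_c=S_i$ and $S_{c'}=S_j$. Let $R$ be the union of the sets $S_a$ over the context, and define
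\begin{align*}
W&=R\cup\{v:\ \chi_{l_1}(v)=\dots=\chi_{l_\ell}(v)\ \text{ and }\ \chi_{r_1}(v)=\dots=\chi_{r_\ell}(v)\},\\
\Delta&=\{v\in W:\ \chi_c(v)\ne\chi_{c'}(v)\}.
\end{align*}

Consider a string of two blocks. At most one vertex has a given positive number in a given block. By (i), the symbol of that vertex in the other block is the same for all such strings. This has two consequences.

First, a vertex of $S_c$ has the same symbol in all left blocks, and the same symbol in all right blocks. So $S_i\subseteq W$.

Second, a vertex of $R$ has the same symbol in $c$ and $c'$. So $\Delta\cap R=\emptyset$.

Every $v\in\Delta$ therefore has a constant symbol on the right, and at least one of $\chi_c(v)$ and $\chi_{c'}(v)$ differs from it. The same holds on the left. It follows that
\begin{equation}\label{eq:delta}
\mu(\Delta)\le2(\beta_3+\eta),\qquad
\nu_a(\Delta)\le\begin{cases}2(\beta_1+\eta)&\text{for a left block }a,\\ 2(\beta_2+\eta)&\text{for a right block }a.\end{cases}
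\end{equation}

\paragraph{Step 4: the splice.}
Let $y$ equal $x^{c'}$ on $W$ and $x^c$ outside $W$. Since $y$ differs from $x^c$ only on $\Delta$,
\[
\ip{b_{ij}}{y}\le\ip{b_{ij}}{x^c}+\mu(\Delta).
\]
The edges of $H\setminus S_j$ cut by $y$ are of three kinds.
\begin{itemize}
\item \textit{Both ends lie in $W$.} These edges belong to $C_{c'}$. Apply (iii) to the context with $c$ in the middle and with $c'$ in the middle. Membership in $W$ depends only on the symbols in the context. So their capacity is at most $\eta$ plus that of the edges of $C_c$ inside $W$.
\item \textit{Some end lies outside $W$, and no end lies in $\Delta$.} Here $y=x^c$ at both ends. An end outside $W$ is not in $S_i$, because $S_i\subseteq W$. An end in $W\setminus\Delta$ is not in $S_i$, because it is not in $S_j$ and its two symbols agree. So these are edges of $C_c$ that are not inside $W$.
\item \textit{One end lies in $\Delta$ and the other outside $W$.} Neither end is in $R$. The first has constant symbols on each side of the context and the second does not. So their labels differ in some context block $a$, and the edge belongs to $C_a$. The total capacity of these edges is at most $\sum_a\nu_a(\Delta)$, summed over the context.
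\end{itemize}
Adding these bounds and using \eqref{eq:delta} and \eqref{eq:rare},
\begin{align*}
\varphi_H(b_{ij},S_j)-\varphi_H(b_{ij},S_i)&\le\eta+2\ell(\beta_1+\eta)+2\ell(\beta_2+\eta)+2(\beta_3+\eta)\\
&\le\alpha/2+7T\eta=\alpha .
\end{align*}
This contradicts \eqref{eq:gap}. \qed

\section{Proof of Theorem \ref{thm:dim}}\label{app:dim}

We use induction on $m$, for all graphs and all $\gamma$ at once. For $m=0$ no probe is shattered. Let $m\ge1$, and let $p_1,\dots,p_r$ be $\gamma$-shattered, with vectors $b_j$ and scales $\sigma_j$. After discarding at most half of them, we may assume that they all use the same graph, which we call $H$. We may also assume that $r\ge2$ and that $\sigma=\sigma_1$ is the smallest scale. All implied constants below are computable from $m$ and $\gamma$.

Let $\mathcal{S}$ consist of one shattering set for each $J$ that contains $1$. Any two of these $2^{r-1}$ sets differ by at least $2\gamma\sigma_j$ on some $p_j$. Comparing with the set for $J=\emptyset$ and using \eqref{eq:basic}, we also have
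\begin{equation}\label{eq:drop}
p_1(S)\le p_1(\emptyset)-2\gamma\sigma\qquad\text{for all }S\in\mathcal{S}.
\end{equation}
Call a family \textit{tame} if it can be split into $2^{O(\log^2r)}$ classes, within each of which every $p_j$ varies by at most $\gamma\sigma_j$. We will cover $\mathcal{S}$ by $O(r)$ tame families. Each class contains at most one member of $\mathcal{S}$. This gives $2^{r-1}\le2^{O(\log^2r)}$, which bounds $r$.

Apply Lemma~\ref{lem:chain} to $p_1$ with $\tau=\gamma\sigma/m$. Give each vertex the weight $\omega_v=\sum_j|b_{j,v}|/\sigma_j$, so that $\omega(V)\le r$. \textit{Mark} the indices $0$ and $q$. Also mark both $i$ and $i+1$ whenever
\[
\lfloor8\omega(A_i)/\gamma\rfloor\ne\lfloor8\omega(A_{i+1})/\gamma\rfloor .
\]
There are $O(r)$ marks. Every member of $\mathcal{S}$ lies in one of the following $O(r)$ families.

\medskip\noindent\textit{Family 1: sets containing a given vertex $v\in Q_i$, for a marked $i$.} Apply the induction hypothesis and Theorem~\ref{thm:abch}(a) in $H\setminus v$ with budget $m-1$. This shows that the family is tame.

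\medskip\noindent\textit{Family 2: sets avoiding $Q_i$ and meeting both $A_i$ and $B_i$, for a given marked $i$.} The separation is $(O(1),\sigma_j)$-thin for every $j$. For each $j$, take a maximal sequence as in Lemma~\ref{lem:cert}(b), with $\gamma/2$ in place of $\gamma$. It gives $O(1)$ certificates, and each set in the family is $(\gamma/2)$-settled by one of them.

There are $O(r)$ tests in all, and both $S^1$ and $S^2$ have at most $m-1$ vertices. Apply the induction hypothesis and Theorem~\ref{thm:abch}(a) in $H^1$ and in $H^2$, and take the product of the two partitions. We obtain $2^{O(\log^2r)}$ classes in which each test for $p_j$ varies by at most $\gamma\sigma_j/8$. By Lemma~\ref{lem:cert}(a), the family is tame.

\medskip\noindent\textit{Family 3: sets inside $M=B_i\cap A_{i'}$, for given consecutive marks $i<i'$.} If $i'=i+1$, then Lemma~\ref{lem:chain}(c) and \eqref{eq:drop} show that no member of $\mathcal{S}$ lies in $M$. Otherwise the marking rule gives $\omega(M)<\gamma/8$. So every $b_j$ has norm less than $\gamma\sigma_j/8$ on $M$.

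Put $Q=Q_i\cup Q_{i'}$ and consider the separation $(M,Q,V\setminus(M\cup Q))$. Its third part lies in $A_i\cup B_{i'}$, so it is $(O(1),\sigma)$-thin and $\nu(V)\le4\sigma$. For sets $S,S'$ in the family, the second parts are empty. Use Lemma~\ref{lem:split} with equality for one set and as an inequality for the other, and then use \eqref{eq:basic} to discard the term $|b_j|\one_M$. This gives
\begin{equation}\label{eq:segment}
|p_j(S)-p_j(S')|\le\frac{\gamma\sigma_j}{4}+\max_{|h|\le\nu+\sigma_j\one_Q}|\varphi^1(h,S)-\varphi^1(h,S')| .
\end{equation}

First consider the indices $j$ with $\sigma_j\le32\sigma/\gamma$. Apply Theorem~\ref{thm:types} to $H^1$ with $\mu=\nu+(32\sigma/\gamma)\one_Q$, for which $\mu(V)=O(\sigma)$. We get $O(1)$ classes in which the maximum in \eqref{eq:segment} is at most $\gamma\sigma/2$ for all such $j$.

For the other indices, $\nu(V)<\gamma\sigma_j/8$. At a further cost of $\gamma\sigma_j/4$, we may therefore assume that $h$ is supported on $Q$, where $|h|\le\sigma_j$. Then
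\[
\varphi^1(h,S)=\min_{y\in\{0,1\}^Q}\bigl(c_S(y)+\ip{h}{y}\bigr),
\]
where $c_S(y)$ is the least capacity cut in $H^1\setminus S$ by a labeling that extends $y$. Since $c_S(0)=0$ and $\ip{h}{y}\ge-|Q|\sigma_j$, capping each $c_S(y)$ at $|Q|\sigma_j$ does not change this minimum.

For every $j$, place breakpoints at $|Q|\sigma_j$ and at the nonnegative multiples of $\gamma\sigma_j/2$ below it. Together they cut the real line into $O(r)$ intervals. Classify $S$ by the intervals that contain its $2^{|Q|}$ numbers $c_S(y)$. There are $r^{O(1)}$ classes. Within each, $\varphi^1(h,S)$ varies by at most $\gamma\sigma_j/2$ for every such $j$ and $h$.

In the common refinement of the two partitions, every $p_j$ varies by at most $\gamma\sigma_j$. So this family is tame too. \qed

\end{document}
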